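# Limits of uniform convergence for the phylogenetic likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of regularized gene tree estimation due to Dinh, Ho, Suchard and Matsen rests on a uniform law of large numbers. With $n$ taxa and $k$ sites, the average log-likelihood is within $O(n^2\sqrt{\log k/k})$ of its expectation, simultaneously for all trees with bounded edge lengths and pendant edges bounded away from zero. We show that, up to logarithms, the best exponent of $n$ valid for all reversible substitution models is $3/2$. The lower bound uses trees with extremely short internal edges, on which the pruning algorithm decodes an error-correcting code. Its exponent tends to $3/2$ for symmetric models as the number of states grows. It already exceeds $1$ for every model with at least nine states, positive substitution rates and no stationary frequency above $2/3$. For two-state models, in contrast, the exponent is $1$. If internal edges have a fixed positive lower bound, the exact order is $n\sqrt{\log n/k}$ for every model and every generating tree, provided $n$ is large and $k\ge Cn^2\log n$. Without such a bound, the exponent for three to eight states, including DNA, remains open.

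*Keywords:* phylogenetics, maximum likelihood, regularization, uniform convergence, error-correcting codes.

## 1. Introduction

Likelihood-based phylogenetics compares a vast number of trees on one alignment. It is therefore natural to ask how many sites are needed before the entire log-likelihood surface is close to its expectation.

Dinh, Ho, Suchard and Matsen (2018) address this question while analyzing maximum likelihood penalized by the squared Billera–Holmes–Vogtmann (BHV) distance to a guide tree. For a fixed model and confidence level, their Lemma 4.2 bounds the largest deviation of the per-site log-likelihood by $O(n^2\sqrt{\log k/k})$. Their consistency theorem, convergence rates and sequence length requirements all derive from this lemma, which they single out as being of independent interest. It places no lower bound on internal edge lengths, a relaxation they regard as minor. We know of no earlier determination of the correct dependence on $n$.

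In this paper we show that, for large state spaces, this relaxation costs a factor of nearly $\sqrt n$. Let $f$ be the shortest internal edge length allowed, and let $w$ be roughly $\min\{n,\log(1/f)\}$. We prove that the uniform deviation is at most of order
$$n\sqrt{w\log n/k}$$
for every model and every distribution of sites. Our main result is that the power $1/2$ of $w$ cannot be lowered in a bound that covers all models. Taking $f=0$, the exponent $2$ of Dinh et al. can be replaced by $3/2$, and by nothing smaller.

The lower bound comes from making the likelihood compute. An edge of length $\exp(-a)$ truncates partial log-likelihoods at distance $a$ below their maximum. Such truncations turn the character states into registers that can be copied and compared. With enough registers, a tree can store a large table in encoded form, read an address from the site pattern, and report the corresponding entry in its log-likelihood. Choosing the table after seeing the data then produces a large deviation.

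The data in this example come from a resolved tree with internal edges of length at least $n^{-4}$, as the assumptions of Dinh et al. permit. The trees that overfit have much shorter edges. They all lie in one BHV ball of radius $1/n$, so restricting to small BHV balls does not remove the effect.

We also identify two situations in which the effect disappears. For fixed $f>0$, our upper bound is of order $n\sqrt{\log n/k}$, and this is attained under every model once $n$ and $k$ are large. For two-state models, the deviation is $n^{1+o(1)}/\sqrt k$ even when $f=0$. Our lower bounds concern the likelihood surface, and we do not claim them as bounds on the error of a tree estimator.

Section 2 fixes notation, and Section 3 establishes two properties of the likelihood. Section 4 contains the bounds that hold for every model. Section 5 gives the main construction, and Section 6 treats two-state models. Section 7 discusses related work and what remains open.

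## 2. Mathematical framework

### 2.1. Trees and uniform deviation

Let $\mathcal S$ be a set of $r\ge2$ states. A *model* is an irreducible rate matrix $Q$ on $\mathcal S$ that is reversible with respect to its stationary distribution $\pi$. Write $P(t)=\exp(tQ)$. An unrooted binary tree $x$ on $n\ge4$ taxa, with nonnegative edge lengths, induces a distribution $P_x$ on site patterns $\psi\in\mathcal S^n$. We write $P_x(\psi_I)$ for its marginal on a set $I$ of taxa.

Fix $0<e\le g<\infty$. For $0\le f\le g$, let $\mathcal T_{e,f,g}$ be the set of trees with pendant lengths in $[e,g]$ and internal lengths in $[f,g]$. The space used by Dinh et al. is $\mathcal T_{e,0,g}$. We write $\mathcal T_{e,f,\infty}$ when there is no upper bound. Put
$$w=\min\{n,\ 1+\log_+(1/f)\},$$
so that $w=n$ when $f=0$.

The sites $Y_1,\dots,Y_k$ are independent with a common law $\mu$ on $\mathcal S^n$. Let $\ell_k(x)=\sum_i\log P_x(Y_i)$ and $\phi(x)=\mathbb E\log P_x(Y_1)$. The quantity of interest is
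$$\Delta_k(\mu,\mathcal U)=\mathbb E\sup_{x\in\mathcal U}\Big|\frac1k\ell_k(x)-\phi(x)\Big|.$$

Positive constants $c,C$ may change from line to line. They depend on $Q$ and $e$. In the lower bounds they may also depend on $g$ and on the parameters in Assumption 5.1. They never depend on $n,k,f$ or $\mu$.

Let $\lambda=\inf_{t\ge e}\min_{u,v}P_{uv}(t)>0$ and $b=\log(1/\lambda)$. Given the internal states, the leaves are independent and take each value with probability at least $\lambda$. Hence
$$-b|I|\le\log P_x(\psi_I)\le0.\tag{2.1}$$
One site can therefore change the supremum above by at most $bn/k$. By McDiarmid's inequality, the supremum lies within $bn\sqrt{\log(2/\delta)/(2k)}$ of its mean with probability at least $1-\delta$. So it suffices to study $\Delta_k$.

### 2.2. Messages

A *planted subtree* $T$ is a rooted tree on $|T|$ of the taxa, together with a stem edge above its root. We allow multifurcations and stems of length zero, but require pendant edges to have length at least $e$. The *message* of $T$ is the vector
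$$A_T(u)=\log\mathbb P(\text{the taxa of }T\text{ show }\psi\mid\text{state }u\text{ at the top of the stem}).$$

Messages obey Felsenstein's pruning recursion. Joining subtrees at a vertex adds their messages, and an edge of length $t$ applies the map
$$(\Phi_tA)(u)=\log\sum_vP_{uv}(t)\exp A(v).$$
Write $\|A\|=\max A-\min A$. Since $\Phi_t$ is monotone and commutes with adding constants, it is nonexpansive for both $\|\cdot\|$ and the supremum norm.

### 2.3. Tools from empirical process theory

For a class $\mathcal F$ of functions on $\mathcal S^n$, define the Gaussian width
$$G(\mathcal F)=\sup_\nu\mathbb E\sup_{F\in\mathcal F}\sum_\psi\sqrt{\nu(\psi)}\,\xi_\psi F(\psi).$$
Here $\nu$ ranges over probability distributions, and the $\xi_\psi$ are independent standard Gaussians. Let $H(\mathcal F,\varepsilon)$ be the supremum over $\nu$ of the logarithm of the $\varepsilon$-covering number in $L^2(\nu)$. We use four standard facts (Ledoux and Talagrand, 1991; Talagrand, 2014).

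**(F1) Symmetrization.** If $0\in\mathcal F$, then
$$\mathbb E\sup_{F\in\mathcal F}\Big|\frac1k\sum_iF(Y_i)-\mathbb EF(Y_1)\Big|\le \frac{CG(\mathcal F)}{\sqrt k}.$$

**(F2) The Sudakov and Dudley inequalities.** We have $H(\mathcal F,\varepsilon)\le CG(\mathcal F)^2/\varepsilon^2$ and $G(\mathcal F)\le C\int_0^\infty\sqrt{H(\mathcal F,\varepsilon)}\,d\varepsilon$.

**(F3) Sums and contraction.** We have $G(\mathcal F+\mathcal F')\le G(\mathcal F)+G(\mathcal F')$ and $G(\operatorname{conv}\mathcal F)=G(\mathcal F)$. For a $1$-Lipschitz map $\rho:\mathbb R\to\mathbb R$, we have $G(\rho\circ\mathcal F)\le G(\mathcal F)$.

**(F4) Minoration for Bernoulli processes.** Suppose $t_1,\dots,t_N\in[-B,B]^k$ have pairwise Euclidean distances at least $a$. For a uniformly random sign vector $\epsilon$,
$$\mathbb E\max_j\langle\epsilon,t_j\rangle\ge c\min\{a\sqrt{\log N},\ a^2/B\}.$$

## 3. Properties of the likelihood

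We first discretize the edge lengths, without assuming an upper bound on them.

**Lemma 3.1 (Rounding).**

1. For all $u,v,t$, we have $P_{uv}(t)\ge c\min\{t,1\}^{r-1}$.
2. Let $B\ge1$ and $0<\eta\le1$. There is a map $t\mapsto t'$ with at most $CB/\eta^2$ values such that $\|\Phi_tA-\Phi_{t'}A\|_\infty\le\eta$ whenever $\|A\|\le B$. If $t\ge e$, then also $t'\ge e$ and $|\log P_{uv}(t)-\log P_{uv}(t')|\le\eta$.
3. For $0<\varepsilon\le1$, the maps $\psi\mapsto A_T$ with $|T|\le s$ have a uniform $\varepsilon$-cover of log-cardinality at most $Cs\log(n/\varepsilon)$. The same holds for the maps $\psi\mapsto\log P_x(\psi_I)$ with $|I|\le s$ and $x\in\mathcal T_{e,0,\infty}$.

*Proof.* Each $P_{uv}$ is analytic, is positive on $(0,\infty)$, and vanishes at $0$ to order at most $r-1$. As $t\to\infty$, both $P_{uv}(t)-\pi(v)$ and its derivative decay exponentially. This gives part 1, and shows that $\log P_{uv}(t)$ is a Lipschitz function of $\log t$.

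Put $t_0=c\eta\exp(-B)<e$ and $t_1=C\log(2/\eta)>e$. Round lengths in $[t_0,t_1]$ up to a geometric grid of ratio $\exp(c\eta)$. Send shorter lengths to $t_0$ and longer ones to $t_1$. If $t\ge t_0$, each $\log P_{uv}$ changes by at most $\eta$. If $t\le t_0$, then $\|\Phi_tA-A\|_\infty\le Ct_0\exp B\le\eta/2$. This proves part 2.

There are at most $\exp(Cs\log n)$ labeled shapes on at most $s$ taxa, each with at most $2s$ edges. Round these edges one at a time, using $B=2bs$ and $\eta=\varepsilon/(2s)$. Nonexpansiveness gives the first claim of part 3. Rooting $x$ at an internal vertex expresses $\log P_x(\psi_I)$ as $\log\sum_u\pi(u)\exp A_T(u)$, which gives the second. ∎

Next we separate the likelihood into contributions at different scales. Let $\mathcal G_s$ consist of $0$ and all functions
$$F(\psi)=\log\frac{P_x(\psi_{I\cup J})}{P_x(\psi_I)P_x(\psi_J)},\tag{3.1}$$
where $x\in\mathcal T_{e,f,\infty}$, the nonempty sets $I,J$ lie on opposite sides of an edge of $x$, and $|I\cup J|\le s$.

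**Lemma 3.2 (Decomposition).** For every $\mu$,
$$\Delta_k(\mu,\mathcal T_{e,f,\infty})\le\frac{Cn}{\sqrt k}\Big(1+\sum_s\frac{G(\mathcal G_s)}s\Big),$$
where $s$ ranges over the powers of two in $[2,2n)$.

*Proof.* In a binary tree, any set of at least two taxa is split by some edge into parts containing at most two thirds of the set each. Split recursively, starting from the set of all taxa. Then $\log P_x(\psi)$ equals $\sum_j\log\pi(\psi_j)$ plus one term (3.1) for each set that was split.

Since $(2/3)^2<1/2$, each taxon lies in at most two such sets with size in $(s/2,s]$. There are therefore at most $4n/s$ sets in that size range. Apply (F1) to each $\mathcal G_s$. The remaining term $\sum_j\log\pi(\psi_j)$ does not depend on $x$, and contributes at most $Cn/\sqrt k$. ∎

## 4. Uniform convergence under a general model

### 4.1. Upper bound

**Theorem 4.1.** For every model, every $f\ge0$ and every site distribution $\mu$,
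$$\Delta_k(\mu,\mathcal T_{e,f,\infty})\le Cn\sqrt{\frac{w\log n}k}.$$

*Proof.* In (3.1), let the separating edge have length $t$, and let $U,V$ be the states at its ends. The Markov property and Bayes' rule give
$$\exp F(\psi)=\sum_{u,v}\mathbb P(U=u\mid\psi_I)\,\mathbb P(V=v\mid\psi_J)\,\frac{P_{uv}(t)}{\pi(v)}.$$
Since $t\ge\min\{e,f\}$, Lemma 3.1(1) and (2.1) imply $|F|\le C\min\{s,w\}$. By Lemma 3.1(3) and Dudley's inequality,
$$G(\mathcal G_s)\le C\min\{s,w\}\sqrt{s\log n}.$$
The sum of $\min\{s,w\}/\sqrt s$ over powers of two is at most $C\sqrt w$. Lemma 3.2 completes the proof. ∎

Because $f$ enters only through its logarithm, a very small adjustment of the regularized estimator gives a guarantee that is nearly linear in $n$. The model may be misspecified.

**Corollary 4.1.** Let $k\ge2$, and let $\hat x$ minimize $-\ell_k/k+\alpha R$ on $\mathcal T_{e,0,g}$, where $\alpha\ge0$ and $R\ge0$. Obtain $\hat x^+$ by lengthening to $1/k$ every internal edge shorter than $1/k$. For every $\mu$ and every $x\in\mathcal T_{e,0,g}$,
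$$\phi(x)-\mathbb E\phi(\hat x^+)\le\alpha R(x)+Cn\sqrt{\frac{\log k\,\log n}k}.$$

*Proof.* Entrywise, $P(t+h)\ge\exp(-Ch)P(t)$ for $h\ge0$. Hence
$$\ell_k(\hat x^+)/k\ge\ell_k(\hat x)/k-Cn/k\ge\ell_k(x)/k-\alpha R(x)-Cn/k.$$
Take expectations and apply Theorem 4.1 with $f=1/k$. ∎

### 4.2. Lower bound

For fixed $f>0$, Theorem 4.1 is sharp at every generating tree.

**Theorem 4.2.** For every model, if $n\ge C$ and $k\ge Cn^2\log n$, then every $x^*\in\mathcal T_{e,0,\infty}$ and every $f\le g$ satisfy
$$\Delta_k(P_{x^*},\mathcal T_{e,f,g})\ge cn\sqrt{\frac{\log n}k}.$$

*Proof.* Let $D$ be a large constant and $m=\lfloor n/(2D)\rfloor$. Take a caterpillar with $n-m$ leaves, and replace $m$ of its leaves, pairwise at least $D$ edges apart, by cherries. Give every edge length $g$. For a permutation $\sigma$ of $[m]=\{1,\dots,m\}$, label cherry $j$ by the taxa $j$ and $m+\sigma(j)$. Keep the other labels fixed. Let $F_\sigma$ be the single-site log-likelihood of this tree.

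Fix two states $u\ne v$. For taxa $i,j$, write
$$\partial_{ij}F=F(u,u)+F(v,v)-F(u,v)-F(v,u),$$
where the arguments shown are $\psi_i,\psi_j$ and the other coordinates are arbitrary but fixed.

If $i,j$ form a cherry, the likelihood equals $\sum_z\omega(z)P_{z\psi_i}(g)P_{z\psi_j}(g)$ for positive weights with $\max\omega/\min\omega\le C$. The matrix $P(g)$ is invertible, so no two of its columns are proportional. The strict Cauchy–Schwarz inequality and compactness give $\partial_{ij}F_\sigma\ge c_1$, where $c_1>0$ does not depend on $D$.

If $i,j$ lie in different ones of the $m$ cherries, view the likelihood as a matrix indexed by $(\psi_i,\psi_j)$. It is a product of positive diagonal matrices and at least $D$ copies of $P(g)$. In Hilbert's projective metric, positive diagonal matrices are isometries and a positive matrix contracts by a factor less than one (Birkhoff, 1957). So $|\partial_{ij}F_\sigma|\le c_1/2$ once $D$ is large.

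Let $F=F_\sigma-F_{\sigma'}$. For each $j$ with $\sigma(j)\ne\sigma'(j)$, we have $\partial_{j,m+\sigma(j)}F\ge c_1/2$. Condition on the internal states of $x^*$, so that the leaves are independent and take each value with probability at least $\lambda$. The conditional expectation of $F$ given such a pair of leaves still has mixed difference at least $c_1/2$, so its variance is at least $c$. The pairs are disjoint, and Bessel's inequality gives
$$\operatorname{Var}F(Y_1)\ge c\,|\{j:\sigma(j)\ne\sigma'(j)\}|.$$

A greedy choice yields a set $\Pi$ of at least $m!/(2^mm^{m/2})\ge\exp(cn\log n)$ permutations that differ pairwise in at least $m/2$ places. Let $Y'_1,\dots,Y'_k$ be an independent sample, and put
$$t_\sigma=\big(F_\sigma(Y_i)-F_\sigma(Y_i')\big)_{i\le k}\in[-bn,bn]^k.$$
For distinct $\sigma,\sigma'\in\Pi$, the squared distance between $t_\sigma$ and $t_{\sigma'}$ is a sum of $k$ independent variables in $[0,4b^2n^2]$, each with mean at least $cn$. By Chernoff's bound, it falls below half its mean with probability at most $\exp(-ck/n)$. Since $k\ge Cn^2\log n$, all these distances exceed $c\sqrt{kn}$ with probability at least $1/2$. Symmetry and (F4) now give
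$$2k\Delta_k\ge\mathbb E\max_{\sigma\in\Pi}\langle\epsilon,t_\sigma\rangle\ge c\min\{n\sqrt{k\log n},\,k\}\ge cn\sqrt{k\log n}.\qquad∎$$

## 5. Very short internal edges

We now show that the factor $\sqrt w$ in Theorem 4.1 is essentially necessary for large state spaces.

**Assumption 5.1.** All off-diagonal entries of $Q$ are positive. There are integers $q\ge3$, $K\ge2$ and $M>d\ge2$ with $q^K\le r$, together with:

- a map $\operatorname{Enc}:[q]^K\to[q]^M$ under which the images of distinct words differ in at least $d$ coordinates;
- a partition $\mathcal S_1,\dots,\mathcal S_K$ of $\mathcal S$ with $\pi(\mathcal S_i)\ge1/M$ for all $i$.

Under this assumption, define
$$\beta=\sum_{i=1}^K\sqrt{\pi(\mathcal S_i)}>1,\qquad\gamma=\frac{\log(d\beta)}{\log M}.$$
Each level of the construction will multiply the number of taxa by $M$, the strength of the signal by $d$, and the number of stored symbols by $K$.

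In this section $n$ is large. Messages are taken modulo additive constants, and distances between them refer to $\|\cdot\|$. We write $\mathbf 1_u$ for the indicator vector of the state $u$.

### 5.1. Computing with messages

For $0<t\le1$, we have $P_{uu}(t)\asymp1$, and $P_{uv}(t)\asymp t$ for $u\ne v$. Hence there is a constant $C_1$ such that, for all $A$ and all $a\ge0$,
$$\|\Phi_{\exp(-a)}A-\operatorname{clip}_aA\|\le C_1,\qquad(\operatorname{clip}_aA)(u):=\max\{A(u),\ \max A-a\}.\tag{5.1}$$
Like $\Phi_t$, the map $\operatorname{clip}_a$ is nonexpansive.

The taxa will be divided into groups. At each site, a group has a hidden state $z$. For now, suppose that its taxa are independent with law $P_{z\cdot}(e)$. There is one *reference group* for each $u\in\mathcal S$, and there are $L$ *address groups*. The *address* $(i_1,\dots,i_L)\in[K]^L$ of a site is defined by requiring that the state of address group $l$ lie in $\mathcal S_{i_l}$.

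Let $\delta_0>0$ be the smallest Kullback–Leibler divergence between distinct rows of $P(e)$. A *source of height $a$* consists of $\lceil2a/\delta_0\rceil+1$ unused taxa from one group. They are joined at a vertex by pendant edges of length $e$, below a stem of length $\exp(-a)$.

Let $A$ be the message below this stem. For $u\ne z$, the difference $A(z)-A(u)$ is a sum of independent terms in $[-b,b]$, each with mean at least $\delta_0$. By Hoeffding's inequality, all these differences are at least $a$, except with probability $r\exp(-ca)$. In that case we say that the source *succeeds*, and (5.1) shows that its message is within $C_1$ of $a\mathbf 1_z$.

Fix $a_0=C_2\log n$, with $C_2\ge2$ so large that a source of height at least $a_0$ fails with probability at most $n^{-4}$. A site is *good* for a tree built from sources if all its sources succeed and reference group $u$ has state $u$ for every $u$.

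An operation on messages is *available at scale $B$* if every planted subtree can be extended upward, in a way that does not depend on the site, with two properties:

- The extension uses $O(B)$ new taxa, all in sources of height at least $a_0$, and its internal edges have length at most $\exp(-a_0)$.
- On good sites, if the old message is within $\eta$ of a vector $A$ with $\|A\|\le B$, then the new message is within $\eta+O(1)$ of the result of applying the operation to $A$.

**Lemma 5.1 (Register operations).** The following operations are available at every scale $B\ge2a_0$:

(a) adding a fixed vector $V$ with $\|V\|\le B$;

(b) replacing $A(v)$ by $\max\{A(u),A(v)\}$, for fixed $u\ne v$;

(c) replacing $A$ by $A\circ\iota$, for a fixed map $\iota:\mathcal S\to\mathcal S$ with at most $r/3$ values;

(d) adding $\pm B\,1\{i_l=i\}\mathbf 1_u$, for fixed $l,i,u$ and a fixed sign.

*Proof.* (a) Shift $V$ so that its entries lie in $[B,2B]$. For each $u$, attach a source of height $V(u)$ from reference group $u$.

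(b) Let $V=2B(\mathbf 1_u-\mathbf 1_v)$. Add $V$, pass through an edge of length $\exp(-4B)$, and subtract $V$, using (a) at scale $4B$. The maximum of $A+V$ is $A(u)+2B$, so clipping raises entries to the level $A(u)-2B$. Only entry $v$ can lie below that level, and it becomes $\max\{A(u),A(v)\}-2B$. The error bound follows from (5.1) and nonexpansiveness.

(c) To copy entry $u$ into entry $v$, lower entry $v$ by $B$ and apply (b) at scale $2B$. Let $u_1,\dots,u_p$ be the values of $\iota$, and choose $v_j\in\iota^{-1}(u_j)$. Since $3p\le r$, there are distinct states $u'_1,\dots,u'_p$ outside both lists. Copy every $u_j$ into $u'_j$, then every $u'_j$ into $v_j$, and finally every $v_j$ into the rest of $\iota^{-1}(u_j)$.

(d) Start a side subtree with a source of height $B/2$ from address group $l$. Using (b), collect the maximum over $\mathcal S_i$ in one entry of $\mathcal S_i$, and the maximum over its complement in one entry of the complement. These values are $(B/2)1\{i_l=i\}$ and $(B/2)1\{i_l\ne i\}$. Using (c), put one of them in entry $u$ and the other in all remaining entries. Modulo constants, the result is
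$$\pm(B/2)\big(2\cdot1\{i_l=i\}-1\big)\mathbf 1_u.$$
Add $\pm(B/2)\mathbf 1_u$, and attach the side subtree to the given one. ∎

Any bounded number of these operations can be chained. Indeed, (a) and (d) need no bound on $\|A\|$, while (b) and (c) can be run at a larger scale.

### 5.2. Trees that look up a table

Identify the words in $[q]^K$ with distinct states. For a symbol $\sigma\in[q]$, let $\bar\sigma$ be the constant word $(\sigma,\dots,\sigma)$.

**Lemma 5.2 (Table lookup).** There are numbers $a_l\ge a_0$, for $0\le l\le L$, with $d^la_0/2\le a_l\le d^la_0$ and the following property. For every table $\theta:[K]^l\to[q]$, there is a planted subtree $T_\theta$ on at most $CM^la_0$ taxa whose message on good sites is within $C_1$ of
$$a_l\mathbf 1_{\bar\sigma},\qquad\text{where }\sigma=\theta(i_1,\dots,i_l).$$
The number of taxa taken from each address group does not depend on $\theta$.

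*Proof.* For $l=0$, the table is a single symbol $\sigma$. Use a source of height $a_0$ from reference group $\bar\sigma$.

Now let $\theta$ be a table on $[K]^{l+1}$. For $\mathbf i\in[K]^l$, put
$$y(\mathbf i)=(\theta(\mathbf i,1),\dots,\theta(\mathbf i,K)),\qquad\theta_j(\mathbf i)=\operatorname{Enc}(y(\mathbf i))_j\quad(1\le j\le M).$$
Build $T_{\theta_1},\dots,T_{\theta_M}$ on disjoint sets of taxa, and let $B=Ma_l$. Consider a good site, with $\mathbf i=(i_1,\dots,i_l)$. We first describe the operations on exact messages.

*Decoding.* Apply operation (c) to $T_{\theta_j}$, using the map that sends each word $y$ to the constant word with symbol $\operatorname{Enc}(y)_j$, and every other state to $\bar1$. This map has at most $q\le r/3$ values. Join the $M$ resulting subtrees. Their total message $A$ has entries in $[0,B]$, and for each word $y$,
$$A(y)=a_l\,\big|\{j:\operatorname{Enc}(y)_j=\operatorname{Enc}(y(\mathbf i))_j\}\big|.$$
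Thus $A(y(\mathbf i))=B$, while $A(y)\le B-da_l$ for every other word.

*Selection.* For each nonconstant word $y$ and each symbol $\sigma$, perform three steps.

1. Lower $A(y)$ by $B$ if $y_{i_{l+1}}\ne\sigma$. This takes at most $K$ uses of (d).
2. Replace $A(\bar\sigma)$ by $\max\{A(\bar\sigma),A(y)\}$.
3. Undo step 1.

A lowered entry is nonpositive, so it has no effect in step 2. At the end, entry $\bar\sigma$ is therefore the largest of the original entries $A(y)$ with $y_{i_{l+1}}=\sigma$. This equals $B$ if $\sigma=\theta(\mathbf i,i_{l+1})$, and is at most $B-da_l$ otherwise. Finally, lower by $B$ every entry that is not a constant word. The desired entry now exceeds every other by at least $da_l$.

*Resetting the error.* We used a bounded number of operations. The actual message is thus within a constant $C_3$ of the exact one, where $C_3$ does not depend on $l$. Set $a_{l+1}=da_l-C_3$, and add a stem of length $\exp(-a_{l+1})$. Applying $\operatorname{clip}_{a_{l+1}}$ to the actual message gives exactly the required vector. By (5.1), the new error is at most $C_1$.

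Since $d\ge2$, we have $a_{l+1}-C_3\ge d(a_l-C_3)$. This gives the bounds on $a_l$ once $a_0\ge2C_3$. The numbers of taxa satisfy $s_{l+1}\le Ms_l+Cd^la_0$. As $d<M$, it follows that $s_l\le CM^la_0$. Only the sources at level zero depend on $\theta$, which proves the last assertion. ∎

### 5.3. The lower bound

**Theorem 5.1.** Under Assumption 5.1, there is a constant $C_0$ such that the following holds whenever $w\ge C_0\log n$. There are a resolved tree $x^*\in\mathcal T_{e,f,g}$ and a finite set $\mathcal U\subset\mathcal T_{e,f,g}$ such that
$$\Delta_k(P_{x^*},\mathcal U)\ge\frac{cn}{\sqrt k}\Big(\frac w{\log n}\Big)^{\gamma-1}\qquad\text{for all }k\ge n.$$
The internal edges of $x^*$ have length at least $n^{-4}$. Every tree in $\mathcal U$ is within BHV distance $1/n$ of the star tree with pendant lengths $e$.

*Proof.* Taking $C_0$ large forces $n$ to be large and $f\le n^{-4}\le g$.

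Let $s=\lceil C_4M^La_0\rceil$, with $C_4$ chosen so that $s$ taxa suffice for a level-$L$ tree from Lemma 5.2 together with one source of height $a:=a_L$. Take $L$ maximal subject to $s\le c_0w$, where $c_0$ is a small constant. Then $M^L\asymp w/\log n$, and $L$ exceeds any prescribed constant if $C_0$ is large. Put $N=\lfloor n/(2(r+1)s)\rfloor\ge2$. We have
$$Na\ge cn(d/M)^L.\tag{5.2}$$

*Step 1: the generating tree.* Give each reference group $Ns$ taxa, and give the address groups the taxa needed for $N$ lookup trees. At least $n/2$ taxa remain.

In $x^*$, each group is a binary clade whose internal edges and stem have length $n^{-4}$. The state of a group is the state at the root of its clade. These clades and the remaining taxa hang from a path with edges of length $g$. Since there are $O(\log n)$ groups, we can place consecutive groups at least $\log^2n$ edges apart. All pendant edges have length $e$.

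Because $P(t)$ converges exponentially, the joint law of the group states is pointwise at least one half of the product of $r+L$ copies of $\pi$. Given these states, with probability $1-O(n^{-3})$ no substitution occurs on an internal edge within a group. The taxa then have the law assumed in Section 5.1.

Label a site by its address $\mathbf i\in[K]^L$ if all reference groups have their intended states, and by $*$ otherwise. The label $\mathbf i$ has probability
$$p_{\mathbf i}\ge c\prod_{l=1}^L\pi(\mathcal S_{i_l})\ge cM^{-L}\ge1/n.\tag{5.3}$$
Also $p_{\mathbf i}\le\min_u\pi(u)\le1/2$. For any fixed tree built from sources, a site with label $\mathbf i$ is good with conditional probability $1-O(n^{-3})$.

*Step 2: the candidate trees.* Fix a table $\theta:[K]^L\to[q]$. On disjoint sets of taxa, build $N$ copies of $T_\theta$ and $N$ sources of height $a$ from reference group $\bar1$. Place all unused taxa in one further subtree with pendant lengths $e$ and internal lengths zero. Define two trees.

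- In $x_\theta$, join each copy of $T_\theta$ to one of the $N$ sources. Attach the $N$ resulting subtrees and the further subtree to a central vertex, each by an edge of length $n^{-2}$.
- In $x'_\theta$, attach all $2N+1$ subtrees to the central vertex separately, each by an edge of length $n^{-2}$.

Resolve multifurcations with edges of length zero, using the same resolution within corresponding subtrees. Then lengthen to $f$ all internal edges shorter than $f$, and suppress vertices of degree two. Let $\mathcal U$ consist of all the trees $x_\theta$ and $x'_\theta$. Their internal edges have length at most $2n^{-2}$, so their BHV distance to the star is at most $2n^{-3/2}\le1/n$.

*Step 3: the likelihood ratio reads the table.* We have $cn^{-2}\le P_{uv}(n^{-2})/\pi(v)\le C$. Condition on the states in the resolved central vertex. This shows that the log-likelihood of each candidate is the sum of the stationary log-likelihoods of its attached subtrees, up to $O(N\log n)$.

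In the difference between $x'_\theta$ and $x_\theta$, the further subtree cancels. Every other attached subtree has at most $s$ taxa, so its pattern probabilities are at least $\lambda^s$. Lengthening its edges to $f$ changes these probabilities by at most $Csf\le Cs\exp(1-w)\le\lambda^s/2$, provided $c_0$ is small. The lengthening therefore changes its log-likelihood by $O(1)$.

Let $A_j$ and $A'_j$ be the messages of the $j$th lookup tree and the $j$th source, before lengthening. Since $\log\sum_u\pi(u)\exp A(u)=\max A+O(1)$, we obtain
$$F_\theta:=\log\frac{P_{x'_\theta}}{P_{x_\theta}}=\sum_{j=1}^N\Big[\max A_j+\max A_j'-\max(A_j+A_j')\Big]+O(N\log n).$$
Each bracket always lies in $[0,\|A'_j\|]$, and $\|A_j'\|\le a+C_1$ by (5.1). On a good site with address $\mathbf i$, Lemma 5.2 shows that the bracket equals $a\,1\{\theta(\mathbf i)\ne1\}+O(1)$.

As $a\ge d^La_0/2$, all the error terms together are at most $Na/8$ when $L$ is large. Let $\bar F_\theta(\cdot)$ be the conditional mean of $F_\theta-Na/2$ given the label. Then $|\bar F_\theta(*)|\le3Na$, and
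$$\bar F_\theta(\mathbf i)\ge\frac{Na}4\ \text{ if }\theta(\mathbf i)\ne1,\qquad\bar F_\theta(\mathbf i)\le-\frac{Na}4\ \text{ if }\theta(\mathbf i)=1.\tag{5.4}$$

*Step 4: fitting the table to the sample.* For each label, let $D_{\mathbf i}$ or $D_*$ be its empirical frequency minus its probability. Choose $\hat\theta(\mathbf i)=2$ if $D_{\mathbf i}>0$, and $\hat\theta(\mathbf i)=1$ otherwise. This table depends only on the labels. Conditioning on them and using (5.4) gives
$$2\Delta_k(P_{x^*},\mathcal U)\ge\mathbb E\Big[\sum_{\mathbf i}D_{\mathbf i}\bar F_{\hat\theta}(\mathbf i)+D_*\bar F_{\hat\theta}(*)\Big]\ge\frac{Na}4\sum_{\mathbf i}\mathbb E|D_{\mathbf i}|-\frac{3Na}{\sqrt k}.$$

Since $kp_{\mathbf i}\ge1$ and $p_{\mathbf i}\le1/2$, we have $\mathbb ED_{\mathbf i}^4\le C(\mathbb ED_{\mathbf i}^2)^2$. Hölder's inequality then gives $\mathbb E|D_{\mathbf i}|\ge c\sqrt{p_{\mathbf i}/k}$. By (5.3), $\sum_{\mathbf i}\sqrt{p_{\mathbf i}}\ge c\beta^L$. For large $L$ the first term dominates, and (5.2) yields
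$$\Delta_k(P_{x^*},\mathcal U)\ge\frac{cNa\beta^L}{\sqrt k}\ge\frac{cn}{\sqrt k}\Big(\frac{d\beta}M\Big)^L=\frac{cn}{\sqrt k}\,(M^L)^{\gamma-1}.\qquad∎$$

It remains to choose the code.

**Corollary 5.1.**

1. Suppose all substitution rates are positive and $\max_u\pi(u)\le2/3$. Then Theorem 5.1 holds with $\gamma>1.03$ if $r\ge9$, and with $\gamma>1.06$ if $r\ge16$. The latter case includes amino acid models that satisfy these conditions.
2. For the $r$-state symmetric model with $r\ge(4K)^K$ and $K\ge2$, Theorem 5.1 holds with
$$\gamma\ge\frac32-\frac2{\log_2(2K)}.$$
In particular, $\gamma\ge3/2-O(1/\log\log r)$ as $r\to\infty$.

*Proof.* For part 1, take $K=2$ and $q\in\{3,4\}$. Encode $(y_1,y_2)\in\mathbb F_q^2$ by $y_2$ together with the values $y_1+ty_2$ for $t\in\mathbb F_q$. Any two coordinates determine the word, so $M=q+1$ and $d=q$. The states can be split into two classes with probabilities in $[1/3,2/3]$. Hence $\beta\ge\sqrt{1/3}+\sqrt{2/3}>1.393$, which gives the stated values.

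For part 2, let $q$ be a power of two in $[2K,4K)$. Use the Reed–Solomon code that evaluates polynomials of degree less than $K$ at $M=2K$ points of $\mathbb F_q$. It has $d=K+1$. A nearly equal partition has $\pi(\mathcal S_i)\ge1/(2K)$, so $d\beta\ge K\sqrt{K/2}=M^{3/2}/4$. ∎

Take $f=0$ and $k=n$. For each $p<3/2$, part 2 gives a fixed model under which no bound $Cn^p(\log k)^{C}/\sqrt k$ holds on $\mathcal T_{e,0,g}$. By the concentration noted after (2.1), such a bound fails with probability tending to one. Together with Theorem 4.1, this identifies $3/2$ as the optimal exponent over all models.

## 6. Special case: two-state models

With two states, a message modulo constants is a single number. The contraction principle in (F3) then applies without any constant factor, and this rules out the amplification of Section 5.

Let $\mathcal S=\{1,2\}$ and $h_T=A_T(1)-A_T(2)$, so that $|h_T|\le b|T|$. These numbers add at a vertex, and an edge acts by
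$$\rho_t(h)=\log\frac{P_{11}(t)\exp h+P_{12}(t)}{P_{21}(t)\exp h+P_{22}(t)}.$$
Since $\det P(t)>0$, we have $0\le\rho_t'\le1$. Moreover $\rho_t\circ\rho_{t'}=\rho_{t+t'}$. Define
$$\mathcal K_s=\{0\}\cup\{h_T/|T|:|T|\le s\},\qquad\kappa(s)=G(\mathcal K_s).$$

**Lemma 6.1.** For integers $s\ge1$ and $m\ge2$,
$$\kappa(ms)\le C\kappa(s)\log n+Cm\sqrt{\log n}.$$

*Proof.* Fix $\varepsilon\in[1/n,b]$ and a planted subtree $T$ with $N$ leaves, where $s<N\le ms$. Call a vertex *large* if more than $s$ leaves lie below it. There are at most $m$ lowest large vertices. We can therefore partition the large vertices into at most $m$ ascending paths, each starting at a lowest one.

Along such a path, the recursion reads
$$h_j=\rho_{t_j}(h_{j-1}+y_j),\qquad h_0=0,\qquad1\le j\le p,$$
where $y_j$ is the total contribution of the subtrees attached at vertex $j$.

Let $\tau=\varepsilon N/(3bm)$. Working upward, divide the path greedily into runs, so that each run has at most $\tau$ leaves attached at vertices other than its lowest. This gives at most $1+N/\tau$ runs per path. The total number of runs is thus at most $J:=\min\{n,Cm^2/\varepsilon\}$.

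On one path, move every attached subtree to the lowest vertex of its run. Denote the new values by $y'_j,h'_j$, and let $D_j=\sum_{i\le j}(y_i-y_i')$. Then $|D_j|\le b\tau$ and $D_p=0$. By the mean value theorem, the quantities $z_j=h_j-h_j'-D_j$ satisfy
$$z_j=\vartheta_jz_{j-1}-(1-\vartheta_j)D_j$$
for some $\vartheta_j\in[0,1]$. By induction $|z_j|\le b\tau$, so $|h_p-h_p'|\le b\tau$. Treating the paths one at a time changes $h_T$ by at most $mb\tau=\varepsilon N/3$.

Each run now acts as one vertex followed by one edge. Round these edges using Lemma 3.1(2), with $B=2bn$ and $\eta=1/(6n^2)$. This changes $h_T$ by at most a further $\varepsilon N/3$.

The resulting function is described by a *skeleton*: a rooted tree with at most $J$ vertices, each carrying a rounded length $t_j$ and an integer $N_j\ge0$, with $\sum_jN_j=N$. Vertex $j$ outputs
$$\rho_{t_j}\big(X_j+\text{the sum of its children's outputs}\big),\qquad X_j\in N_j\operatorname{conv}\mathcal K_s.$$
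Here $X_j$ is the contribution of the attached subtrees with at most $s$ leaves each.

There are at most $\exp(CJ\log n)$ skeletons. For a fixed skeleton, let the $X_j$ vary freely. Repeated use of (F3) shows that the root outputs, divided by $N$, form a class of Gaussian width at most $\kappa(s)$. Applying Sudakov's inequality to these classes and to $\mathcal K_s$ gives
$$H(\mathcal K_{ms},\varepsilon)\le C\frac{\kappa(s)^2}{\varepsilon^2}+C\frac{m^2\log n}\varepsilon\qquad(1/n\le\varepsilon\le b).$$
For $\varepsilon<1/n$, Lemma 3.1(3) gives the bound $Cn\log(n/\varepsilon)$. For $\varepsilon>b$, the entropy is zero. Dudley's inequality completes the proof. ∎

**Theorem 6.1.** For every two-state model and every $\mu$,
$$\Delta_k(\mu,\mathcal T_{e,0,\infty})\le\frac n{\sqrt k}\exp\big(C\sqrt{\log n\,\log\log n}\big).$$

*Proof.* Lemma 3.1(3) and (F2) give $\kappa(1)\le C\sqrt{\log n}$. Iterating Lemma 6.1 yields
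$$\kappa(n)\le m\,(C\log n)^{2+\log n/\log m}.$$
With $m=\lceil\exp\sqrt{\log n\log\log n}\,\rceil$, this is at most $\exp(C\sqrt{\log n\log\log n})$.

For a function of the form (3.1), root $x$ at an internal endpoint of the separating edge. Let $h,h'$ belong to the planted subtrees spanning $I$ and $J$. Then
$$F=\zeta(h+h')-\zeta(h)-\zeta(h'),\qquad\zeta(h)=\log\big(\pi(1)\exp h+\pi(2)\big).$$
The map $\zeta$ is $1$-Lipschitz, and all three arguments lie in $s\operatorname{conv}\mathcal K_n$. Hence $G(\mathcal G_s)\le3s\kappa(n)$ by (F3). Now apply Lemma 3.2. ∎

By Theorem 4.2, the exponent $1$ in this bound is optimal.

## 7. Discussion

The uniform law of Dinh et al. (2018) holds with exponent $3/2$ in place of $2$, and it needs no upper bound on edge lengths, as they anticipated. No smaller exponent covers all models. The obstruction comes from extremely short internal edges, and Corollary 4.1 shows that an estimator can avoid it at negligible cost.

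Zhang, Dinh and Matsen (2021) prove a localized, one-sided deviation bound for a known topology, with constants whose dependence on $n$ is unspecified. Choo, Dagan, Daskalakis and Kandiros (2022) cover latent-tree Ising models in total variation with $\exp(O(n\log(n/\varepsilon)))$ distributions. Lemma 3.1(3) is a count of the same kind, and the case $f=0$ of Theorem 4.1 follows from it by routine chaining. The main additions here are the dependence on $f$, the lower bounds, and the role of the number of states.

Several ingredients have precedents. The link between short-edge likelihoods and weighted parsimony goes back to Felsenstein (1981). The code in Lemma 5.2 is an iterated product code in the sense of Elias (1954), built from the codes of Reed and Solomon (1960). Decoding by message passing was developed by Tanner (1981), among others. Fischer, Goldhirsh and Lachish (2016) found a different separation between Boolean and larger alphabets, in property testing of read-once formulas. The repeated contraction in Section 6 follows the analysis of neural networks by Bartlett and Mendelson (2002) and Golowich, Rakhlin and Shamir (2018). The estimate along a path adapts the Lipschitz property of the Skorokhod reflection map.

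Some questions remain. For three to eight states and $f=0$, we know only that the exponent lies between $1$ and $3/2$. The natural four-state analogue of our construction uses the binary parity code, with $K=2$, $M=3$ and $d=2$. It narrowly fails, since $d\sqrt K/M\approx0.943<1$. Whether the Jukes–Cantor model has exponent $1$ is therefore open. So are the exact exponent for any fixed model with more than two states, and the extension of Theorem 5.1 to rate matrices with zero entries.
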